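# Integrability of the output agreement error in convex port-Hamiltonian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the output agreement error is absolutely integrable in the port-Hamiltonian networks with unmatched constant disturbances and algebraic constraints of Monshizadeh and De Persis. We assume convex $C^1$ Hamiltonians, input matrices of full column rank, and the existence of an equilibrium. Consider the radius of the set in which a dynamic node stores incremental energy at most $s$. If the *second largest* of these radii is integrable against $ds/s$ near zero, then every bounded solution of the uncontrolled network has an integrable error. Under decentralized or distributed integral control the same holds with the *largest* radius, and the control has finite total variation. On every connected graph, both conditions are also necessary for isotropic networks that are linear except at two $C^2$ nodes (uncontrolled, nodal dimension at least three) or at one (controlled, nodal dimension at least two). Hence integral control can destroy integrability. For microgrid solutions with angle differences below $\pi/2$, we bound the accumulated frequency error in terms of the initial energy, uniformly in the line parameters and loads.

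## I. Introduction

Passivity is a standard route to agreement in dynamical networks, see e.g. [1], [4], [14]. Monshizadeh and De Persis [10], [11] follow it for multivariable port-Hamiltonian nodes joined by undamped nonlinear edges, where some nodes are algebraic and some are not actuated. Using only strict convexity of the Hamiltonians, they obtain local output agreement, both without control and under two integral controllers.

Their energy argument shows that the agreement error is square integrable. We ask whether it is *absolutely* integrable. The question has a physical meaning in this model, because the edge states and the controller states are integrals of the error. The integral of its norm thus measures how far the couplings and the actuators travel before they come to rest.

For power networks, exponential estimates are available [15], [16], with constants that depend on the line parameters and on an angle margin. Damped second-order gradient systems have been treated by the Kurdyka–Łojasiewicz inequality [2], but smooth convex functions can violate that inequality [3]. Bounded gradient curves of convex functions have finite length because they are self-contracted [9], [6], see also [13], [7]. Inertia removes this property. Indeed, Ryu [12] has constructed a convex potential for which a second-order flow with vanishing friction has infinite length. None of these results decides the question for the networks of [10].

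We show that the answer depends on how flat the Hamiltonians of the dynamic nodes are, and on how many of them are flat. The contribution consists of i) an error bound for the uncontrolled network, with no condition beyond convexity on the edges, the algebraic nodes, or the flattest dynamic node; ii) a bound for both controllers of [10], in which the flattest node does matter; and iii) converse results on arbitrary connected graphs, which make both conditions exact within a class of isotropic networks.

Section II treats the uncontrolled network and Section III the controlled one. A microgrid is discussed in Section IV, and Section V concludes the paper. The proofs are given in the appendix, Section VI.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathbf 1$ for the vector of ones. A symbol without its node index denotes the stacked vector or the block diagonal matrix. The superscript $1$ restricts a stacked vector to the nodes in $\mathcal I_1$.

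## II. Analysis

Let $B$ be the incidence matrix of a connected graph with $N\ge2$ nodes and $M$ edges. The node set $\mathcal I$ is split into dynamic nodes $\mathcal I_1$ and algebraic nodes $\mathcal I_2$. The model of [10] is

$$
\begin{aligned}
\dot x_i&=(J_i-R_i)\nabla H_{n,i}(x_i)+G_i(\sigma_i+u_i+\delta_i), && i\in\mathcal I_1,\\
0&=(J_i-R_i)\nabla H_{n,i}(x_i)+G_i(\sigma_i+u_i+\delta_i), && i\in\mathcal I_2,\\
y_i&=G_i^T\nabla H_{n,i}(x_i), && i\in\mathcal I,\\
\dot\eta&=(B^T\otimes I_m)y,\qquad \sigma=-(B\otimes I_m)\nabla H_e(\eta).
\end{aligned}\tag{1}
$$

Here $J_i$ is skew symmetric, $R_i$ is symmetric positive definite, $G_i\in\mathbb R^{n\times m}$ has full column rank, $\delta_i$ is constant, and $H_e(\eta)=\sum_kH_{e,k}(\eta_k)$. The functions $H_{n,i}$ and $H_{e,k}$ are convex and $C^1$ on open convex sets $\Omega_n\subseteq\mathbb R^n$ and $\Omega_e\subseteq\mathbb R^m$. In this section $u=0$.

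Assume that $(\bar x,\bar\eta)\in\Omega_n^N\times\Omega_e^M$ is an equilibrium. Its outputs have a common value $y^*$, and we call $y-\mathbf 1\otimes y^*$ the *agreement error*. As in [8], [10], put

$$
W_i(x_i)=H_{n,i}(x_i)-H_{n,i}(\bar x_i)-\nabla H_{n,i}(\bar x_i)^T(x_i-\bar x_i),
$$

and define $W_e(\eta)$ from $H_e$ in the same way. Let $z=\operatorname{col}(x^1,\eta)$ and $V(z)=\sum_{i\in\mathcal I_1}W_i(x_i)+W_e(\eta)$.

A *bounded solution* is a continuous solution on $[0,\infty)$ with values in $\Omega_n^N\times\Omega_e^M$ for which $z$ is $C^1$ and bounded. The solutions in the invariant regions constructed in [10] are of this kind. For a bounded solution, set

$$
D=\sup_t|z(t)-\bar z|,\qquad E=V(z(0))+D^2. \tag{2}
$$

We measure the flatness of a dynamic node by the radius

$$
r_i(s)=\sup\{|x_i-\bar x_i| : x_i\in\Omega_n,\ W_i(x_i)\le s\}\in(0,\infty],\qquad s>0,
$$

and we put $r_i=0$ at the algebraic nodes. For each $s$, let $r_{[1]}(s)$ and $r_{[2]}(s)$ be the largest and second largest of $r_1(s),\dots,r_N(s)$, counted with multiplicity. Define

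$$
\Phi_k(E)=\int_0^E r_{[k]}(s)\,\frac{ds}{s},\qquad k=1,2. \tag{3}
$$

By convexity, $r_i(s)$ is nondecreasing and $r_i(s)/s$ is nonincreasing. The functions $r_{[k]}$ inherit both properties. In particular, if $\Phi_k(1)<\infty$, then $r_{[k]}$ is continuous and $\Phi_k$ is finite everywhere.

**Theorem 1.** *Let $u=0$ and suppose that $\Phi_2(1)<\infty$. Then every bounded solution of (1) satisfies*

$$
\int_0^\infty\big(|y-\mathbf 1\otimes y^*|+|\dot\eta|\big)\,dt\le C\big(\sqrt E+\Phi_2(E)\big).
$$

*The constant $C$ depends only on the graph, the partition of its nodes, and the matrices $J_i,R_i,G_i$.*

**Proof.** See Appendix.

**Remark 2.** Call a node *flat* if $\int_0^1r_i(s)\,ds/s=\infty$. Theorem 1 applies whenever at most one node is flat. A node is not flat if $W_i$ is bounded below near $\bar x_i$ by a positive multiple of a power of $|x_i-\bar x_i|$. If $W_i=\exp(-|x_i-\bar x_i|^{-a})$ near $\bar x_i$, with $a>0$, then $r_i(s)=(\log(1/s))^{-1/a}$ for small $s$. Such a node is flat exactly when $a\ge1$.

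To state a converse, let $\mathcal F\subseteq\mathcal I_1$ have $f$ elements. We call the network *isotropic and linear outside $\mathcal F$* if the following hold:

- $m=n$, $\Omega_n=\Omega_e=\mathbb R^n$, $G_i=I$, $J_i=0$, $\delta_i=0$, and each $R_i$ is a multiple of $I$.
- Each $H_{e,k}$, and each $H_{n,i}$ with $i\notin\mathcal F$, is a positive multiple of $|\cdot|^2$.
- For $i\in\mathcal F$, the function $H_{n,i}(x_i)=\phi_i(|x_i|)$ is strictly convex and $C^2$ on $\mathbb R^n$, with $\phi_i(0)=0$.

For such a network we use the equilibrium at the origin, so that $y^*=0$. All solutions are bounded, since $V$ is coercive and nonincreasing. Consider the condition

$$
\int_0^1\min_{i\in\mathcal F}r_i(s)\,\frac{ds}{s}=\infty. \tag{4}
$$

**Theorem 3.** *Let $u=0$, and let the network be isotropic and linear outside $\mathcal F$, with $f\ge2$ and $n\ge2f-1$. If (4) holds, then there are solutions that start arbitrarily close to the origin, converge to it, and satisfy*

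$$
\sum_{i\in\mathcal F}\int_0^\infty|y_i|\,dt=\infty. \tag{5}
$$

*Consequently, if $f=2$ or the nodes in $\mathcal F$ share one Hamiltonian, then all solutions have an integrable agreement error if and only if $\Phi_2(1)<\infty$.*

**Proof.** See Appendix.

The nodes in $\mathcal F$ need not be adjacent, and for $f=2$ their Hamiltonians may be unrelated. Note also that (5) is caused by the interconnection. An isolated radial node $\dot x_i=-a y_i$ moves along a ray and has $\int_0^\infty|y_i|\,dt=|x_i(0)|/a$, however flat it is.

## III. Control

Let $\mathcal I_c\subseteq\mathcal I$ be a nonempty set of actuated nodes, dynamic or algebraic, and keep $u_i=0$ elsewhere. The disturbances may act at all nodes. For a prescribed $y^*$, consider

$$
\dot\xi_i=\sum_{\{i,j\}\in\mathcal E_c}(\xi_j-\xi_i)+Q_i^{-1}(y^*-y_i),\qquad u_i=Q_i^{-1}\xi_i,\qquad i\in\mathcal I_c. \tag{6}
$$

The matrices $Q_i$ are symmetric positive definite, and $(\mathcal I_c,\mathcal E_c)$ is an undirected graph with Laplacian $L_c$. With $\mathcal E_c=\emptyset$ and $Q_i=I$, this is the decentralized controller of [10, Theorem 2]. With a connected graph, it is the optimal distributed controller of [10, Theorem 4], and $\xi_i$ is the marginal cost at node $i$.

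Assume that the closed loop has an equilibrium $(\bar x,\bar\eta,\bar\xi)$, as guaranteed by the feasibility conditions in [10]. Its outputs agree, and summing (6) over $\mathcal I_c$ shows that they equal $y^*$. Hence $(L_c\otimes I)\bar\xi=0$. We append $\xi$ to $z$, add $\frac12|\xi-\bar\xi|^2$ to $V$, and keep the definitions (2) and (3).

**Theorem 4.** *Suppose that $\Phi_1(1)<\infty$. Then every bounded solution of (1), (6) satisfies*

$$
\int_0^\infty\big(|y-\mathbf 1\otimes y^*|+|\dot\eta|+|\dot u|+|(L_c\otimes I)\xi|\big)\,dt\le C\big(\sqrt E+\Phi_1(E)\big).
$$

*The constant $C$ depends only on the two graphs, the sets $\mathcal I_1,\mathcal I_c$, and the matrices $J_i,R_i,G_i,Q_i$.*

**Proof.** See Appendix.

Thus the actuators travel a finite distance, and the mismatch between the marginal costs of communicating nodes is integrable.

The two bounds differ for the following reason. Without control, the coupling terms $\sigma_i$ sum to zero, so the impulse received by any one node is determined by the others. The controller breaks this balance. The next result shows that the resulting loss is real.

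**Theorem 5.** *Let the network be isotropic and linear outside $\mathcal F$, with $f\ge1$ and $n\ge2f$. Apply (6) with $y^*=0$ and each $Q_i$ a multiple of $I$. If (4) holds, then there are solutions that start arbitrarily close to the origin, converge to it, and satisfy (5). Consequently, if $f=1$ or the nodes in $\mathcal F$ share one Hamiltonian, then all solutions have an integrable agreement error if and only if $\Phi_1(1)<\infty$.*

**Proof.** See Appendix.

**Example 6.** Take any connected graph and any network on it with $n=2$ that is isotropic and linear outside $\mathcal F=\{1\}$. Let $H_{n,1}$ be smooth and equal to $\exp(-1/|x_1|)$ near the origin. By Theorem 1, every uncontrolled solution has an integrable error.

Now add either controller of [10], at any nonempty set of nodes, with $y^*=0$ and scalar costs. By Theorem 5, some convergent solutions have a nonintegrable error. If node 1 carries the decentralized controller, then $\dot u_1=-y_1$, so along these solutions $u_1$ converges but has infinite total variation.

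## IV. Case study

The microgrid in [10] can be written as

$$
\dot\eta=B^T\omega,\qquad M_i\dot\omega_i=-A_i\omega_i-(B\Gamma\sin\eta)_i+u_i+\delta_i, \tag{7}
$$

where $\omega$ is the frequency deviation, $A_i>0$, and $\Gamma=\operatorname{diag}(\gamma_k)$ with $\gamma_k>0$. Generators have $M_i>0$, while inverters and frequency dependent loads have $M_i=0$. The controller (6), with $y^*=0$, acts at the generators and inverters.

This is an instance of (1) with $\Omega_e=(-\frac\pi2,\frac\pi2)$ and $H_{e,k}=-\gamma_k\cos\eta_k$. At a generator, $x_i=M_i\omega_i$ and $r_i(s)=\sqrt{2M_is}$. Suppose that $M_i\le\bar M$ for all $i$, and write $V_0=V(z(0))$. As long as $\eta$ stays in $\Omega_e^M$, the inequality $V\le V_0$ gives

$$
D^2\le2\max\{1,\bar M\}V_0+\pi^2M.
$$

Since $\Phi_1(E)\le\sqrt{8\bar ME}$, Theorem 4 has the following consequence.

**Corollary 7.** *Suppose that (6), (7) has an equilibrium with $\bar\eta\in(-\frac\pi2,\frac\pi2)^M$. Then every solution whose angle differences remain in this set satisfies*

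$$
\int_0^\infty\big(|\omega|+|\dot u|\big)\,dt\le C\big(1+\sqrt{V_0}\big).
$$

*The constant depends only on the two graphs, the node types, the coefficients $A_i$ and $Q_i$, and $\bar M$.*

The lines and loads enter this estimate only through the initial energy. The constant does not deteriorate when lines become weak, when the equilibrium angles approach $\pm\pi/2$, or when inertias tend to zero and generators turn into algebraic nodes.

## V. Conclusions

We have given conditions under which bounded solutions of convex port-Hamiltonian networks have an absolutely integrable agreement error. They involve the second largest nodal energy radius without control, and the largest one under integral control. Both are exact, on every connected graph, for the isotropic classes described in Theorems 3 and 5. We have not proved necessity for scalar nodes or for arbitrary mixtures of nonlinear nodes. The best dependence of the constants on the network size also remains to be determined.

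## VI. Appendix

Throughout the appendix, time is shifted so that solutions start at $t=1$. Until the end of the proof of Theorems 1 and 4, the letter $c$ denotes constants that depend only on the data listed in those theorems.

Put $e_i=\nabla H_{n,i}(x_i)-\nabla H_{n,i}(\bar x_i)$ and $\zeta=\operatorname{col}(\eta,\xi)$. Write $V=\sum_{i\in\mathcal I_1}W_i+U(\zeta)$ and $g=\nabla U(\zeta)$. Let $P$ consist of the columns of $I_N$ indexed by $\mathcal I_c$, and define

$$
K=G\,[\,B\otimes I,\ \ -(P\otimes I)Q^{-1}\,],\qquad S=\operatorname{blockdiag}(0,L_c\otimes I).
$$

Without control, the blocks belonging to $\xi$ are omitted. Subtracting the equilibrium equations gives

$$
\operatorname{col}(\dot x^1,0)=(J-R)e-Kg,\qquad \dot\zeta=K^Te-Sg. \tag{8}
$$

With $w=(e^TRe+g^TSg)^{1/2}$, it follows that

$$
\dot V=-w^2,\qquad |e|+|Sg|+|\dot\zeta|\le cw. \tag{9}
$$

The integrands in Theorems 1 and 4 are therefore at most $cw$.

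Let $\Pi$ be the orthogonal projection onto $\mathcal Z=\operatorname{im}K^T+\operatorname{im}S$. Then $\dot\zeta\in\mathcal Z$. Since $\ker\Pi=\ker K\cap\ker S$, we also have

$$
|\Pi v|\le c\,(|Kv|+|Sv|)\quad\text{for all }v. \tag{10}
$$

We need three lemmas. The first is an auxiliary geometric estimate in the spirit of the length bounds in [9], [6], [13]. We claim no priority for it, and include a proof to keep the paper self-contained.

**Lemma 8.** *For every $d\ge1$ and $\varepsilon>0$ there is a constant $C(d,\varepsilon)$ with the following property. Let $v_0,\dots,v_q\in\mathbb R^d$, and suppose that $\nu_j\in[-1,1]^d$ and $h_j\in\mathbb R$ satisfy*

$$
\nu_j^T(v_i-v_j)\ge h_j\qquad(0\le j<i\le q).
$$

*Then $\sum_{j<q}h_j\le\varepsilon L+C(d,\varepsilon)\Delta$, where $L=\sum_{j<q}|v_{j+1}-v_j|$ and $\Delta$ is the diameter of the set of points.*

**Proof.** By equivalence of norms, we may measure $L$ and $\Delta$ in the $1$-norm. We use induction on $k$, assuming that the vectors $\nu_j$ agree outside a set of $k$ coordinates. For $k=0$, telescoping gives $\sum h_j\le\Delta$.

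Let $k\ge1$. Deleting a point $v_j$ with $h_j<0$ preserves the hypothesis and increases neither $L$ nor $\Delta$. We may thus assume that all $h_j\ge0$.

Put $\alpha=\varepsilon/6$. Working backwards from $q-1$, divide the indices $0,\dots,q-1$ into maximal consecutive blocks in which each $\nu_j$ is within $\alpha$, in the maximum norm, of the last vector of its block. Number the blocks $1,\dots,b$ in increasing order. For block $l$, let $\hat v_l$ be its first point, $\hat\nu_l$ its last vector, $\hat h_l$ its sum of the $h_j$, and $L_l$ its contribution to $L$. Put $\hat v_{b+1}=v_q$. Then $|\hat\nu_{l+1}-\hat\nu_l|_\infty>\alpha$ for $l<b$, and

$$
\hat\nu_l^T(\hat v_i-\hat v_l)\ge\hat h_l-\alpha L_l\qquad(i>l). \tag{11}
$$

To obtain (11), apply the hypothesis to each step inside the block, and then to the pair formed by its last point and $\hat v_i$. In particular, $\hat h_b\le\Delta+\alpha L_b$.

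For $l<b$, let $\Sigma_l$ be the initial part of the segment from $\hat\nu_l$ to $\hat\nu_{l+1}$ that has length $\alpha$ in the maximum norm. If $\nu=(1-\lambda)\hat\nu_l+\lambda\hat\nu_{l+1}\in\Sigma_l$ and $i\ge l+2$, then (11) gives

$$
\begin{aligned}
\nu^T(\hat v_i-\hat v_l)
&=(1-\lambda)\hat\nu_l^T(\hat v_i-\hat v_l)+\lambda\hat\nu_l^T(\hat v_{l+1}-\hat v_l)\\
&\quad+(\nu-\hat\nu_l)^T(\hat v_{l+1}-\hat v_l)+\lambda\hat\nu_{l+1}^T(\hat v_i-\hat v_{l+1})\\
&\ge\hat h_l-2\alpha L_l-\alpha L_{l+1}=:h_l'.
\end{aligned}
$$

Choose, uniformly and independently, one of the $k$ coordinates, a value in $[-1,1]$, and a parity. Retain an index $l<b$ if it has that parity, $h'_l>0$, and some vector in $\Sigma_l$ takes the chosen value in the chosen coordinate. Each $l$ with $h_l'>0$ is retained with probability at least $\alpha/(4k)$.

The retained points $\hat v_l$, followed by $v_q$, satisfy the hypothesis with these vectors and the numbers $h'_l$. The vectors now agree outside $k-1$ coordinates. Applying the induction hypothesis with a parameter $\varepsilon'$ and its constant $C'$, and taking expectations, we obtain

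$$
\sum_{j<q}h_j\le\Delta+3\alpha L+\sum_{l<b}h_l'\le\Delta+3\alpha L+\frac{4k}{\alpha}(\varepsilon'L+C'\Delta).
$$

The choice $\varepsilon'=\varepsilon\alpha/(8k)$ completes the induction. ∎

The edges are undamped, so $w$ does not bound $\nabla V$. The next lemma uses the integral of the gradient instead. For $1\le a<b$, put

$$
\ell(a,b)=\int_a^bw\,dt+\max_{t\in[a,b]}|x^1(t)-x^1(a)|.
$$

**Lemma 9.** *Write $\ell=\ell(a,b)$. Then $|z(b)-z(a)|\le c\ell$. Moreover, there is a vector $\Lambda$ with $|\Lambda|\le c\ell$ such that*

$$
(b-a)\big(V(z(b))-V(z')\big)\le\Lambda^T(z(b)-z')+c\ell^2 \tag{12}
$$

*for every $z'=\operatorname{col}(x',\zeta')$ in the domain of $V$ with $\zeta'-\zeta(1)\in\mathcal Z$.*

**Proof.** The first claim follows from (9). Put $\Lambda(t)=\int_a^t\operatorname{col}(e^1,\Pi g)\,ds$ and $\Lambda=\Lambda(b)$. Integrating the first equation in (8) gives $|K\int_a^tg\,ds|\le c\ell$ on $[a,b]$. By (9) and (10), $|\Lambda(t)|\le c\ell$ there.

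Since $\zeta(t)-\zeta'\in\mathcal Z$, monotonicity of $V(z(t))$ and convexity of $V$ yield

$$
V(z(b))-V(z')\le V(z(t))-V(z')\le\dot\Lambda(t)^T(z(t)-z').
$$

After integration over $[a,b]$, it remains to bound $\int_a^b\dot\Lambda(t)^T(z(t)-z(b))\,dt$. The $x^1$ components contribute at most $2\ell\int_a^b|e|\,dt\le c\ell^2$. For the $\zeta$ components, integrate by parts. The boundary terms vanish, and the remainder is at most $\int_a^b|\Lambda(t)||\dot\zeta|\,dt\le c\ell^2$. ∎

**Lemma 10.** *There is $\beta\in(0,1)$, depending on the same data as $c$, such that every bounded solution satisfies*

$$
\sum_{i\in\mathcal I_1}W_i(x_i(t))\le4Et^{-\beta}\qquad(t\ge1).
$$

*If $\zeta(1)-\bar\zeta\in\mathcal Z$, then also $V(z(t))\le4Et^{-\beta}$.*

**Proof.** Let $U_*$ be the infimum of $U(\zeta')$ over all $\zeta'$ in its domain with $\zeta'-\zeta(1)\in\mathcal Z$ and $|\zeta'-\bar\zeta|\le D$. Put $\tilde V(t)=V(z(t))-U_*$. Every $\zeta(t)$ belongs to this set, so $\sum W_i\le\tilde V$. If $\zeta(1)-\bar\zeta\in\mathcal Z$, then $U_*=0$. It thus suffices to bound $\tilde V$.

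Apply (12) on $[t,2t]$ with $z'=\operatorname{col}(\bar x^1,\zeta')$, and let $U(\zeta')$ tend to $U_*$. By the Cauchy–Schwarz inequality and (9),

$$
t\tilde V(2t)\le c\Big(\int_t^{2t}w\,ds\Big)^2+cD^2\le ct\big(\tilde V(t)-\tilde V(2t)\big)+cD^2.
$$

Take $c\ge3$ and put $\vartheta=c/(1+c)\in[\frac34,1)$. Then $\tilde V(2t)\le\vartheta(\tilde V(t)+D^2/t)$, and hence

$$
\tilde V(2^k)\le\vartheta^k\Big(\tilde V(1)+D^2\sum_{j\ge0}(2\vartheta)^{-j}\Big)\le3E\vartheta^k.
$$

Since $\tilde V$ is nonincreasing, the claim follows with $2^{-\beta}=\vartheta$. ∎

**Proof of Theorems 1 and 4.** We may assume that $E>0$. Let $k=2$ for Theorem 1 and $k=1$ for Theorem 4. Define

$$
\rho(t)=r_{[k]}(Et^{-\beta})+\frac{\sqrt E}{t},\qquad
\Psi=\int_1^\infty\rho(t)\frac{dt}{t}=\frac{\Phi_k(E)}{\beta}+\sqrt E.
$$

The function $\rho$ is positive, continuous and nonincreasing, while $t\rho(t)$ is nondecreasing. In particular, $\rho(1)\le\Psi$. We will show that $\int_1^\infty w\,dt\le c\Psi$.

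*Step 1: oscillation of the nodal states.* We claim that

$$
\ell(a,b)\le c\Big(\rho(a)+\int_a^bw\,dt\Big). \tag{13}
$$

For $t\ge a$ and $i\in\mathcal I_1$, Lemma 10 gives $|x_i(t)-\bar x_i|\le4r_i(Ea^{-\beta})$. This proves (13) when $k=1$.

When $k=2$, let $i^*$ maximize $r_i(Ea^{-\beta})$. Every other dynamic node stays within $4\rho(a)$ of its equilibrium. For $i\ne i^*$, dynamic or algebraic, integrate the nodal equation and use the full column rank of $G_i$. This gives

$$
\Big|\int_a^t(\sigma_i-\bar\sigma_i)\,ds\Big|\le c\Big(\rho(a)+\int_a^bw\,ds\Big),\qquad t\in[a,b],
$$

where $\bar\sigma$ is the equilibrium value of $\sigma$. Since $\sum_i(\sigma_i-\bar\sigma_i)=0$, the same estimate holds for $i^*$. As $u=0$, integrating the equation of node $i^*$ bounds its oscillation as well. This proves (13).

*Step 2: a partition of the time axis.* Let $p\ge1$ be an integer, to be fixed below. Define $t_0=1$ and $t_{j+1}>t_j$ by

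$$
\int_{t_j}^{t_{j+1}}\Big(\frac{w(t)}{\rho(t)}+\frac pt\Big)dt=1.
$$

These times exist and tend to infinity. Write

$$
z_j=z(t_j),\quad \rho_j=\rho(t_j),\quad \tau_j=t_{j+1}-t_j,\quad
\theta_j=p\log\frac{t_{j+1}}{t_j}\in(0,1],\quad \lambda_j=-\log\theta_j\ge0.
$$

We have $\int_{t_j}^{t_{j+1}}w\,dt\le\rho_j$, so it suffices to prove that $\sum_j\rho_j\le c\Psi$.

Note that $t_{j+p}\le3t_j$, that $t_{j+p+1}\le8t_j$, and that $t_j\theta_j\le p\tau_j\le t_{j+1}\theta_j$. For $1\le l\le p$, it follows that

$$
\int_{t_{j+l}}^{t_{j+l+1}}w\,dt\ge\frac{\rho_j}{8}(1-\theta_{j+l}),\qquad
\frac{\tau_j}{\tau_{j+l}}\ge\frac{\theta_j}{8\theta_{j+l}}.
$$

By (9), the Cauchy–Schwarz inequality, and the inequality $s\ge1+\log s$,

$$
\begin{aligned}
\tau_j\big(V(z_{j+l})-V(z_{j+l+1})\big)
&\ge\frac{\rho_j^2}{512}\,\frac{\theta_j}{\theta_{j+l}}(1-\theta_{j+l})^2\\
&\ge\frac{\rho_j^2}{512}\big(1+\lambda_{j+l}-\lambda_j-2\theta_j\big).
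\end{aligned}\tag{14}
$$

*Step 3: separating vectors.* Apply Lemma 9 on $[t_j,t_{j+1}]$ and call the resulting vector $\Lambda_j$. By (13), there is a constant $c_1$, independent of $p$, such that $|\Lambda_j|\le c_1\rho_j$, $|z_{j+1}-z_j|\le c_1\rho_j$, and the last term in (12) is at most $c_1^2\rho_j^2$.

Put $\nu_j=-\Lambda_j/(c_1\rho_j)$, so that $|\nu_j|\le1$. For $i\ge j+p+1$, use (12) with $z'=z_i$, together with (14). We obtain

$$
\nu_j^T(z_i-z_{j+1})\ge h_j:=\rho_j\Big[\frac1{512c_1}\sum_{l=1}^p\big(1+\lambda_{j+l}-\lambda_j-2\theta_j\big)-c_1\Big]. \tag{15}
$$

Now fix $p=\lceil512c_1(c_1+1)\rceil$. The constant terms in the bracket then sum to at least one.

We estimate the other terms. Since $\rho\ge\rho_j/3$ on $[t_j,t_{j+1}]$, we have $\sum_j\rho_j\theta_j\le3p\Psi$. Since $\rho_j\ge\rho_{j+l}$ and all $\lambda_j\ge0$, we have, for every $q\ge0$ and $1\le l\le p$,

$$
\sum_{j=0}^q\rho_j(\lambda_{j+l}-\lambda_j)\ge-\sum_{j<p}\rho_j\lambda_j.
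$$

For $j<p$ we have $t_{j+1}\le3$, so $\rho\ge\sqrt E/3$ on $[t_j,t_{j+1}]$. As $\int_1^\infty w^2dt\le E$, this gives

$$
1-\theta_j=\int_{t_j}^{t_{j+1}}\frac w\rho\,dt\le3\sqrt{\tau_j}\le3\sqrt{3\theta_j}.
$$

Thus $\theta_j\ge1/49$ and $\lambda_j\le4$ for $j<p$. Combining these estimates with $\rho_j\le\Psi$ yields

$$
\sum_{j=0}^qh_j\ge\sum_{j=0}^q\rho_j-c\Psi. \tag{16}
$$

*Step 4: summation.* Split $0,\dots,q$ into residue classes modulo $p$. For a nonempty class with last element $j'$, list the points $z_{j+1}$ with $j$ in the class, and append $z_{j'+p+1}$. By (15), this list satisfies the hypothesis of Lemma 8. Its diameter is at most $2D$, and the step starting at $z_{j+1}$ has length at most $c_1p\rho_j$.

Apply Lemma 8 with $\varepsilon=1/(2c_1p)$ and add over the classes. This gives

$$
\sum_{j=0}^qh_j\le\frac12\sum_{j=0}^q\rho_j+cD.
$$

Since $D\le\Psi$, comparison with (16) shows that $\sum_{j\le q}\rho_j\le c\Psi$. Letting $q\to\infty$ proves both theorems. ∎

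**Proof of Theorems 3 and 5.** We regard the $n$ Cartesian components of a solution as solutions of one linear time-varying system, and follow the volume that they span. This volume takes over the role played by the planar angular momentum in [12]. In this proof, the positive constants $c$ and $C$ may depend on the network and, from Step 3 on, on the chosen solution.

Assume (4). For $i\in\mathcal F$, the Hessian of $H_{n,i}$ at the origin is a multiple of $I$. It must vanish, since otherwise $r_i(s)=O(\sqrt s)$. Along a solution, put

$$
\kappa_i(t)=\frac{\phi_i'(|x_i(t)|)}{|x_i(t)|},\qquad
\kappa=\sum_{i\in\mathcal F}\kappa_i,\qquad
\psi(t)=\int_1^t\kappa\,ds,
$$

with $\kappa_i=0$ when $x_i=0$. Then $y_i=e_i=\kappa_ix_i$, and $\kappa_i$ is continuous and nonnegative. The origin is Lyapunov stable by (9), so $\sup_t\kappa(t)$ tends to zero with the initial state.

From now on, $K$, $S$, $\mathcal Z$ and $\Pi$ denote the versions of these objects for a single Cartesian component. For such a component, $g=\mathcal H\zeta$ with $\mathcal H$ diagonal and positive definite. Eliminate the algebraic nodes from (8), and take each component of $z(1)$ in the invariant space $\mathcal X=\mathbb R^{\mathcal I_1}\times\mathcal Z$. Then all components solve the same equation

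$$
\dot v=(\mathcal A+F(t))v,\qquad v\in\mathcal X,\qquad |F(t)|\le C\kappa(t), \tag{17}
$$

where the constant map $\mathcal A$ is obtained by setting $e_i=0$ for $i\in\mathcal F$.

*Step 1: the spectrum of $\mathcal A$.* The variables $x_i$, $i\in\mathcal F$, do not enter the right-hand side of $\dot v=\mathcal Av$. The remaining variables form a subsystem with a positive definite quadratic energy, whose derivative is $-w^2$. Its eigenvalues therefore lie in the closed left half-plane, and those on the imaginary axis are semisimple.

A periodic or constant solution of this subsystem has $w=0$, hence $e=0$, $Sg=0$ and $\dot\zeta=0$. So the only possible imaginary eigenvalue is zero. The kernel of the subsystem consists of the states with zero nodal part and with $\zeta$ in

$$
\mathcal N=\{\zeta\in\mathcal Z:\ S\mathcal H\zeta=0,\ \ (K\mathcal H\zeta)_i=0\text{ for }i\notin\mathcal F\}.
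$$

The map $\zeta\mapsto K\mathcal H\zeta$ is injective on $\mathcal N$. Indeed, if $K\mathcal H\zeta=0$, then $\mathcal H\zeta\perp\mathcal Z$, and so $\zeta^T\mathcal H\zeta=0$. Thus $\dim\mathcal N\le f$. Without control we have $K=B$, whose image is $\mathbf 1^\perp$, and then $\dim\mathcal N\le f-1$.

Next we show that $\mathcal N\ne\{0\}$. There is $g_0\in\ker S$ such that $Kg_0$ is nonzero and supported in $\mathcal F$. Without control, this holds because $f\ge2$. With control, take $g_0=\operatorname{col}(\mu,\mathbf 1)$. As $\mu$ varies, $Kg_0$ ranges over all vectors whose entries sum to $-\sum_iQ_i^{-1}\neq0$, so $f\ge1$ suffices. Since $\Pi\mathcal H$ is invertible on $\mathcal Z$, there is $\zeta\in\mathcal Z$ with $\Pi\mathcal H\zeta=\Pi g_0$. This $\zeta$ is a nonzero element of $\mathcal N$.

Consequently, $\mathcal X=\mathcal X_0\oplus\mathcal X_s$ with both summands invariant under $\mathcal A$. The restriction $\mathcal A_s$ to $\mathcal X_s$ is Hurwitz, and the restriction $\mathcal A_0$ to

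$$
\mathcal X_0=\mathbb R^{\mathcal F}\oplus\mathcal N
$$

is nilpotent. The assumptions on $n$ ensure that $d_0=\dim\mathcal X_0\le n$.

*Step 2: reduction to $\mathcal X_0$.* Choose a basis of $\mathcal X_s$ in which $v^T\mathcal A_sv\le-3\alpha|v|^2$ for some $\alpha>0$. Then choose a basis of $\mathcal X_0$ in which $|\mathcal A_0|\le\alpha$. Partition $v$ and $F$ accordingly. Following the classical Riccati decoupling [5], let

$$
\dot T=(\mathcal A_s+F_{ss})T+F_{s0}-T(\mathcal A_0+F_{00}+F_{0s}T),\qquad T(1)=0.
$$

As long as $|T|\le1$, we have $\frac12\frac d{dt}|T|^2\le-2\alpha|T|^2+C\kappa|T|$. For small initial states, $T$ therefore exists for all time and satisfies $|T|\le C\sup_t\kappa(t)<1$.

The difference $v_s-Tv_0$ obeys a homogeneous linear equation. Hence every solution of (17) that starts in $\mathcal X_0$ satisfies

$$
v_s=Tv_0,\qquad \dot v_0=(\mathcal A_0+F_{00}+F_{0s}T)v_0. \tag{18}
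$$

Each coordinate $x_i$, $i\in\mathcal F$, is a linear functional that does not vanish identically on $\mathcal X_0$. Since $\mathcal N\neq\{0\}$, the same is true of at least one coordinate of $\zeta$. Express these $f+1$ functionals in terms of $v_0$, using $v_s=Tv_0$. For small initial states $T$ is uniformly small, so their norms are bounded away from zero for all time.

*Step 3: the volume estimate.* Choose such a small initial state, with its first $d_0$ Cartesian components forming a basis of $\mathcal X_0$ and the others equal to zero. Let $X(t)$ be the square matrix formed by the $v_0$ parts of these $d_0$ components.

The trace of the matrix in (18) has absolute value at most $C\kappa$. Liouville's formula gives $|\det X(t)|\ge c\exp(-C\psi(t))$. Since $X$ is bounded, its smallest singular value satisfies a lower bound of the same form. Applying the functionals of Step 2, we obtain

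$$
|\zeta(t)|\ge c\exp(-C\psi(t)),\qquad |x_i(t)|\ge c\exp(-C\psi(t))\quad(i\in\mathcal F), \tag{19}
$$

where $\zeta$ and $x_i$ now denote the full variables again.

The second part of Lemma 10 applies to this solution. It shows that the solution converges to the origin and that $|\zeta(t)|^2\le Ct^{-\beta}$. Together with (19), this yields

$$
t\le C\exp(C\psi(t)). \tag{20}
$$

In particular, $\psi(t)\to\infty$.

*Step 4: divergence.* Consider a time at which $\kappa(t)\ge t^{-2}$, and pick $i\in\mathcal F$ with $\kappa_i\ge\kappa/f$. By convexity, (19) and (20),

$$
\phi_i(2|x_i|)\ge|x_i|\,\phi_i'(|x_i|)=\kappa_i|x_i|^2\ge c\exp(-C\psi).
$$

Fix these last constants, and put $\underline r=\min_{i\in\mathcal F}r_i$. Since $r_i=\phi_i^{-1}$, at all such times we have

$$
\sum_{i\in\mathcal F}|y_i|\ge\frac{\kappa}{2f}\,\underline r\big(c\exp(-C\psi)\big). \tag{21}
$$

At the remaining times, the right-hand side of (21) is at most $\underline r(c)\,t^{-2}$, which is integrable. On the other hand, $\dot\psi=\kappa$ and $\psi\to\infty$, so the integral of the right-hand side over $[1,\infty)$ equals

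$$
\frac1{2fC}\int_0^c\underline r(s)\,\frac{ds}{s}.
$$

This is infinite by (4), which proves (5).

Finally, $r_i(s)\le C\sqrt s$ for $i\notin\mathcal F$. In the special cases named in the theorems, we therefore have

$$
\underline r(s)\le r_{[k]}(s)\le\underline r(s)+C\sqrt s,
$$

with $k=2$ for Theorem 3 and $k=1$ for Theorem 5. Hence (4) is equivalent to $\Phi_k(1)=\infty$ in those cases, and the stated equivalences follow from Theorems 1 and 4. ∎
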